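# Finite Termination of the Alternating Step Method Is PSPACE-Hard to Decide on Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eckstein and Bertsekas observed that their alternating step method often solves an assignment problem exactly after finitely many iterations, and left open when this must happen. We show that no polynomial-time test recognizes the problems on which it happens, unless P = PSPACE. Given an assignment problem with bounds $0\le x\le 1$ and rational costs written in binary, it is PSPACE-hard to decide whether the method terminates finitely. Here the method is run in exact arithmetic from zero flows and prices, with penalty and relaxation parameters equal to one and step sizes given by the node degrees. In contrast, on a graph without parallel arcs, the method terminates from every starting point if and only if the optimal assignment is unique.

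**Key Words:** Alternating step method, assignment problem, finite termination, computational complexity

**Abbreviated Title for Running Heads:** *Hardness of Finite Termination*

## 1. Introduction

This paper establishes a limit on how far the convergence theory of the *alternating step method* can be sharpened. Eckstein and Bertsekas (1990) proved that the method converges linearly on solvable linear programs. On 18 of their 22 assignment problems it did better, and appeared to land on an exact solution. They left open what conditions guarantee this. We show that the guarantee has a simple characterization if it is required for all starting points, but that for the starting point zero it is PSPACE-hard to decide.

Section 2 states the method and its basic estimates. The method is an instance of Douglas-Rachford splitting, and also of the diagonally preconditioned primal-dual hybrid gradient method (Pock and Chambolle 2011).

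Section 3 shows that termination from every starting point is equivalent to uniqueness of the optimal assignment. Sufficient conditions for finite termination of splitting methods were given by Spingarn (1985), Bauschke, Dao, Noll, and Phan (2015), and Liang, Fadili, and Peyré (2016). Liu, Lu, and Ge (2026) recently proved that the primal-dual hybrid gradient method identifies the active set of a standard-form linear program without any nondegeneracy assumption. The sufficiency half of our characterization is close to these results, and its proof adapts Spingarn's argument. We include it because the main theorem needs it.

Section 4 shows that a cascade of one-dimensional reflection maps can evaluate a quantified Boolean formula. Gamarnik and Katz (2010) simulated counter machines by reflection problems, using a freely chosen nonsymmetric matrix with feedback. Our matrix must instead come from an unweighted graph, which Section 5 constructs. Section 6 proves that the method, started from zero, follows the cascade. It uses a contraction argument of the kind introduced by Harrison and Reiman (1981).

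Section 7 proves the main result, Theorem 2. The answer to the formula appears only as an exponentially small price, and must be converted into a statement about exact termination. We attach a small subproblem that lands exactly on an optimum unless this price disturbs it. A $p$-adic argument shows that the disturbance can never cancel.

Hardness results for predicting an algorithm are known for the network simplex method (Disser and Skutella 2013), the general simplex method (Adler, Papadimitriou, and Rubinstein 2014; Fearnley and Savani 2015), and online gradient descent (Chatziafratis, Roughgarden, and Wang 2019). We know of none for the finite termination of a splitting method.

## 2. *The Alternating Step Method*

Let $A$ be the 0-1 node-arc incidence matrix of a bipartite graph that has a perfect matching. Parallel arcs are allowed unless we exclude them. The *assignment problem* is

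$$\text{minimize } c^{\mathsf T}x\quad\text{subject to}\quad Ax=\mathbf 1,\quad 0\le x\le\mathbf 1. \tag{AP}$$

The upper bounds are redundant for the problem, but they affect the method.

Let $Q=\operatorname{diag}(q_i)$, where $q_i$ is an integer between the degree $d(i)$ of node $i$ and the number of arcs. Write $r^k=\mathbf 1-Ax^k$. With penalty $\lambda=1$ and relaxation factors $\rho_k=1$, the method is

$$\hat\pi^k=\pi^k+Q^{-1}r^k,\qquad x^{k+1}=P\big[x^k+\tfrac12(A^{\mathsf T}\hat\pi^k-c)\big],\qquad \pi^{k+1}=\pi^k+Q^{-1}r^{k+1}, \tag{AS}$$

where $P$ projects onto the box of bounds. Any other $\lambda>0$ amounts to dividing costs and prices by $\lambda$. An arc is *clipped* at step $k$ if $P$ alters its value when $x^k$ is computed.

We call $w^k=(x^k,\pi^k)$ a *run*. The fixed points of (AS) are the optimal primal-dual pairs, and every run for (AP) converges to one (Eckstein and Bertsekas 1990, Theorem 3). A run *terminates* if some $w^k$ is a fixed point.

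By the Cauchy-Schwarz inequality at each node, $G=2I-A^{\mathsf T}Q^{-1}A$ is positive semidefinite, and

$$2\|x\|^2=\langle Gx,x\rangle+\|Q^{-1/2}Ax\|^2. \tag{1}$$

Put $[w,w']=\langle Gx,x'\rangle+\langle Q\pi,\pi'\rangle$, $|w|=[w,w]^{1/2}$, and $q=\max_i q_i$. Rearranging (AS) shows that

$$\nu^k=G(x^{k-1}-x^k)-c+A^{\mathsf T}\pi^k\ \text{ is normal to the box at }x^k,\qquad Q(\pi^{k-1}-\pi^k)=Ax^k-\mathbf 1. \tag{2}$$

The following estimates are standard in proximal point theory.

**Lemma 1.** Let the bounds be any box, possibly unbounded or degenerate.

(a) The difference $v^k$ of two runs satisfies $|v^{k+1}|^2+|v^k-v^{k+1}|^2\le|v^k|^2$ and $\|v^k\|\le3\sqrt q\,\|v^0\|$.

(b) The numbers $|w^{k+1}-w^k|$ are nonincreasing. If $w^*$ is a fixed point, then $\|w^{k+1}-w^k\|\le3\sqrt{q/k}\,\|w^0-w^*\|$ for $k\ge1$.

(c) Runs from a common starting point with costs $c$ and $c'$ differ at step $k$ by at most $3k\sqrt q\,\|c-c'\|$.

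**Proof.** Write $v^k=(e^k,p^k)$. By (2), $[v^k-v^{k+1},v^{k+1}]=\langle\nu^{k+1}-\nu'^{\,k+1},e^{k+1}\rangle\ge0$, which gives the first inequality. By (1) and $Ae^{k+1}=Q(p^k-p^{k+1})$, we have $2\|e^{k+1}\|^2\le5|v^k|^2$. Hence $\|v^{k+1}\|\le2|v^k|$. Since $|v^0|\le\sqrt{2q}\,\|v^0\|$, part (a) follows.

For (b), comparing the run with its own shift gives monotonicity and $\|w^{k+1}-w^k\|\le2|w^k-w^{k-1}|$. Comparing it with $w^*$ gives $\sum_k|w^k-w^{k-1}|^2\le|w^0-w^*|^2$.

For (c), changing the costs in one step changes its result by at most $\|c-c'\|$. Change the steps one at a time and apply (a). ■

## 3. *Termination from Every Starting Point*

Write $\bar c(\pi)=c-A^{\mathsf T}\pi$. By strict complementarity (Goldman and Tucker 1956), (AP) has an optimal pair $(x^\circ,\pi^\circ)$ such that $\bar c_j(\pi^\circ)=0$ exactly on the set $F=\{j:0<x_j^\circ<1\}$. Since the feasible polytope is integral, $F$ is empty if and only if the optimal assignment is unique.

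**Theorem 1.** If the optimal assignment is unique, every run of (AS) terminates. If it is not unique and the graph has no parallel arcs, some run does not terminate.

**Proof.** Suppose that $F$ is empty, and let a run converge to $w^*=(x^\circ,\pi^*)$. Put $v^k=(e^k,p^k)=w^k-w^*$ and $s^k=v^{k-1}-v^k$. We have $\nu^k\to\nu^*=-\bar c(\pi^*)$, and for large $k$, $\nu_j^k\ne0$ implies $e_j^k=0$. So there is a $k_0$ such that $\langle\nu^*,e^l\rangle=0$ and $\langle\nu^k,e^l\rangle=\langle\nu^k,x^l-x^k\rangle\le0$ for all $k,l\ge k_0$. By (2),

$$[s^k,v^l]+[s^l,v^k]=\langle\nu^k-\nu^*,e^l\rangle+\langle\nu^l-\nu^*,e^k\rangle\le0. \tag{3}$$

Work modulo the null vectors of $|\cdot|$. Let $C$ be the convex cone generated by the $s^k$ with $k\ge k_0$, and let $C^*$ be its dual cone. Their relative interiors meet. Otherwise some $y\ne0$ would be nonnegative on $C$ and nonpositive on $C^*$ (Rockafellar 1970, Theorem 11.3), giving $y\in C^*$ and $[y,y]\le0$.

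A point $s$ in both relative interiors is a finite combination $\sum\mu_ks^k$ with $\mu_k\ge0$ and $\mu_{k_0}>0$. By (3), $\sum_l\mu_l[s,v^l]\le0$. But $v^l=\sum_{k>l}s^k$, and every $[s,s^k]$ is nonnegative. Therefore $[s,s^k]=0$ for $k>k_0$. As $s$ is relatively interior to $C^*$, these $s^k$ are orthogonal to all of $C^*$.

Now $y=(0,\pi^*-\pi^\circ)$ satisfies
$$[y,s^k]=\langle\pi^*-\pi^\circ,Ae^k\rangle=\langle\bar c(\pi^\circ),e^k\rangle\ge0\qquad(k\ge k_0),$$
with equality only if $e^k=0$. Thus $y\in C^*$, so $e^k=0$ for $k>k_0$, and the run terminates.

Suppose instead that $F$ is nonempty. A node that meets $F$ meets at least two of its arcs. Each component of $F$ therefore has at least four nodes, and the corresponding block of $W=\frac12A_F^{\mathsf T}Q^{-1}A_F$ has rank at least three. The eigenvalues of $W$ lie in $[0,1]$. By the equality case of Cauchy-Schwarz, an eigenvector for 1 is constant on each component. Hence $Wy=\omega y$ for some $y\ne0$ and $0<\omega<1$.

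Start from $(x^\circ+a_0y,\pi^\circ)$ with $a_0\neq0$ small. By Lemma 1(a), the arcs of $F$ are never clipped and the others never move. Then $x_F^k-x_F^\circ=a_ky$ and $\frac12A_F^{\mathsf T}(\pi^k-\pi^\circ)=b_ky$, where
$$a_{k+1}=(1-\omega)a_k+b_k,\qquad b_{k+1}=b_k-\omega a_{k+1}.$$
This linear map has determinant $1-\omega\ne0$, so the orbit never reaches its only fixed point, zero. ■

## 4. *Reflection Circuits*

For a function $f$ of time that is initially nonnegative, its *reflection* is
$$\Gamma f(t)=f(t)+\max_{s\le t}\,(-f(s))_+ .$$
It follows the increments of $f$, except that it is held at zero when it would become negative. The same definition applies to sequences, and componentwise to vectors. The map $\Gamma$ is positively homogeneous and 2-Lipschitz in the supremum norm, and it does not increase Lipschitz constants in time.

A *circuit* is a system

$$z=\Gamma\big[e_1+H(z-e_1)-\beta t\big],\qquad t\ge0, \tag{4}$$

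where $H$ is a strictly lower triangular $m\times m$ matrix, $\beta\ge0$, and $e_1$ is the first unit vector. The components of $z$, called *gates*, are determined one after another. If $\|H\|_\infty\le1/8$, induction shows that they lie in $[0,1]$.

Deciding the truth of a quantified Boolean formula is PSPACE-complete (Stockmeyer and Meyer 1973).

**Lemma 2.** From a quantified Boolean formula $\Phi$ one can compute, in polynomial time, an integer $m\ge5$, a rational $H$ with $\|H\|_\infty\le1/8$, and positive rationals $\alpha,\beta_1,\dots,\beta_{m-1}$, such that for every $\beta_m\ge0$ and $t\ge1$:

(i) $z_i(t)=0$ for $i<m$;

(ii) $z_m(t)=0$ if $\Phi$ is false, and $z_m(t)\ge\alpha-\beta_mt$ if $\Phi$ is true.

**Proof.** Let $\Phi=\mathsf Q_NX_N\cdots\mathsf Q_1X_1\,\psi$ and $T=2^{N+1}$. For now let time begin at $t=-1$, and take $z_1=\Gamma[-t]$. Call a function *available* if it is a linear combination of $t+1$, $1-z_1$, and the other gates built so far. If $f$ is available, one new gate makes $\Gamma f$ available. One new gate likewise gives the running maximum $\operatorname{Max}f=\Gamma[-f]+f$.

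*Clocks.* For $0\le a\le T$, the gate $\Gamma[(1+a)(1-z_1)-(t+1)]$ exceeds its argument by $(t-a)_+$. We call these gates and $z_1$ *initial*. They vanish for $t\ge T$, and they make $\tau=t_+-(t-T)_+$ available.

Let $R$ be a power of two dividing $T$. Let $C_{R,a}(t)$ be the measure of the set of $s\in[0,\tau(t)]$ with $s\bmod R\ge a$. Then $C_{T,a}=(t-a)_+-(t-T)_+$. If $b=R/2$ and $C=C_{R,b}$, inspection of one period gives

$$\begin{aligned}
C_{R,a}&=\operatorname{Max}\big[C-\tfrac{a-b}{b}(\tau-C)\big] &&(b\le a\le R),\\
C_{R,a}&=C+\operatorname{Max}\big[(\tau-C)-\tfrac abC-a(1-z_1)\big] &&(0\le a\le b),\\
C_{R/2,R/4}&=C_{R,R/4}-C_{R,R/2}+C_{R,3R/4}.
\end{aligned}$$

Thus any one $C_{R,a}$ can be made available with a number of gates linear in $N$.

*Logic.* A *slot family* $I$ consists of the translates by multiples of $R\ge2$, within $[0,T]$, of a unit interval $[a,a+1]\subseteq[0,R-1]$. The function $C_I=C_{R,a}-C_{R,a+1}$ has slope one on the slots and zero elsewhere.

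Suppose that $f$ vanishes for $t\le0$, is $\kappa$-Lipschitz on $[0,T]$, and has a constant slope in $\{-1,0,1\}$ on each slot. Define
$$\mathcal F_If=\Gamma\big[f-(\kappa+1)(\tau-C_I)\big].$$
On each slot where $f$ has slope one, this function rises linearly from 0 to 1. It then falls monotonically to 0 within the next unit of time. Elsewhere in $[-1,T]$ it is zero.

Say that $f$ *carries* a bit on a slot if its slope there equals that bit. Negation is then computed by $\tau-f$, and conjunction by $\mathcal F_I(f+f'-\tau)$.

*Quantifiers.* Let $I_l$ be the family with $R=2^{l+1}$ and $a=R-2$. On the slots of $I_0$, the functions $C_{2^{l+1},2^l}$, $l=1,\dots,N$, carry the digits $X_l$ of a binary counter. So we can build $f_0$ carrying $\psi$ on $I_0$.

Suppose that $f_{l-1}$ carries $\mathsf Q_{l-1}X_{l-1}\cdots\mathsf Q_1X_1\psi$ on $I_{l-1}$. Each period of length $2^{l+1}$ contains two of these slots. The first slots have $X_l=0$ and form a family $J$. The second have $X_l=1$ and form $I_l$. Consider
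$$f'=\Gamma\big[-\mathcal F_Jf_{l-1}-C_{I_l}\big].$$
It is zero on the first slot, rises to the bit of that slot during the next unit of time, and holds this value. It falls linearly to zero on the second slot. Hence $-f'$ and $f_{l-1}$ carry the two bits simultaneously on $I_l$. Let $f_l$ be their conjunction or disjunction, according to $\mathsf Q_l$.

Let $z_{m-1}=\mathcal F_{I_N}f_N$. On $[-1,T]$ this gate is zero if $\Phi$ is false, and is a single pulse of height one if $\Phi$ is true.

*Shutdown.* Take the non-initial gates in order. From the argument of each, subtract a multiple of $(t-T)_+$ so large that the argument decreases strictly after time $T$ and the gate vanishes by time $T+1$. Nothing changes up to time $T$. After time $T+1$ all the gates vanish, so $t$ has a negative coefficient in every argument.

We have used polynomially many operations, each of which adds polynomially many bits to the coefficients and Lipschitz bounds. Rescale time so that $[-1,T+1]$ becomes $[0,1]$, and append $z_m=\Gamma[-z_{m-1}-\beta_mt]$. This gate is at least the increase of its argument since the peak of the pulse, so (i) and (ii) hold with $\alpha=1$. Finally, replacing $z_i$ by $\kappa^{1-i}z_i$ for a large enough $\kappa$ gives $\|H\|_\infty\le1/8$. ■

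## 5. *Realizing a Circuit by an Assignment Problem*

Fix $\Phi$ and its circuit. For an integer $B$, put
$$\epsilon=2^{-B},\qquad\eta=\epsilon^m,\qquad D=11mB,\qquad d=(m-1)D+1.$$
From now on, $X=O(Y)$ and $X\lesssim Y$ mean that $\|X\|\le(2B)^{\operatorname{poly}(|\Phi|)}Y$, where the polynomial does not depend on $\Phi$, $B$, or the iteration number. Our graph will have size $O(1)$ in this sense, so the choice of norm is immaterial. We use finitely many such estimates. We may therefore take $B$ polynomial in $|\Phi|$, and so large that a quantity that is $O(\epsilon)$ is smaller than any quantity $\gtrsim1$ with which we compare it. We may also assume that $d$ exceeds any given absolute constant.

We describe assignment problems by undirected graphs with loops. A vertex $u$ stands for one source and one sink. An edge $uv$ stands for two arcs $(u,v)$ and $(v,u)$ of equal cost, and a loop stands for one arc $(u,u)$. Thus a loop counts once in the degree. In all our runs, by symmetry, the two arcs of an edge have equal flows and the two nodes of a vertex have equal prices.

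The *machine* is the following $d$-regular graph, whose vertices include *hubs* $1,\dots,m$.

- Each pair of hubs is joined by $D$ internally disjoint paths, whose lengths are chosen below. Each interior vertex has one *ordinary loop*.
- A *tail* $1,1',1''$ of two edges is attached to hub 1, with one ordinary loop at $1''$.
- *Gate loop* 1 is placed at $1''$, and gate loop $i$ at hub $i$ for $i\ge2$.
- Each vertex other than a hub receives *padding loops* until its degree is $d$.

The edges and the ordinary loops are called *ordinary arcs*.

For a vector $\phi$ on the vertices, let $(L\phi)_u$ be the sum of $\phi_u+\phi_v$ over the ordinary arcs $(u,v)$. Then
$$\langle L\phi,\phi\rangle=\sum_{\text{edges }uv}(\phi_u+\phi_v)^2+2\sum_{\text{ordinary loops }uu}\phi_u^2 .$$
Every vertex has an ordinary loop or is adjacent to one that does, so $L^{-1}=O(1)$.

We write the flows on the gate loops as $5\xi_1,\xi_2,\dots,\xi_m$, and let $\tilde\xi$ be the vertex vector with these entries at $1'',2,\dots,m$. If the padding loops are empty, then
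$$\phi(\xi)=L^{-1}(\mathbf 1-\tilde\xi)$$
gives ordinary flows $\phi_u+\phi_v$ that satisfy $Ax=\mathbf 1$. The two equations on the tail yield

$$5\phi_{1''}=1+\phi_1-10\xi_1,\qquad \phi_1+\phi_{1'}=\tfrac25(1+\phi_1)+\xi_1. \tag{5}$$

Let $S$ be the Schur complement of $L$ on the hubs. By (5), the tail contributes $2/5$ to $S_{11}$, and the hub values of $\phi(\xi)$ are a constant vector minus $S^{-1}\xi$.

Let $\Lambda=\operatorname{diag}(45,1,\dots,1)$. Let $\Sigma$ be the diagonal matrix obtained by rounding $(d-1)(\sqrt3-1)I+\frac25e_1e_1^{\mathsf T}$ to $B$ binary places, and put $M=\Lambda+2\Sigma^{-1}$.

**Lemma 3.** Path lengths bounded by a polynomial can be found in polynomial time so that, with $\Delta=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{m-1})$,
$$M^{-1}\Delta^{-1}(\Lambda+2S^{-1})\Delta=I-\tilde H,\qquad \tilde H=H+O(\epsilon).$$

**Proof.** Put $\delta_{-1}=0$, $\delta_0=1$, and $\delta_{l+1}=4\delta_l-\delta_{l-1}$. Consecutive ratios lie in $[3,4]$, and $(2-\sqrt3)\delta_l-\delta_{l-1}=(2-\sqrt3)^{l+1}$.

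On a path with $l$ interior vertices, $L$ is tridiagonal with entries $1,4,1$. Eliminating these vertices contributes $(-1)^l/\delta_l$ to the entry of $S$ joining the two hubs. It contributes $1-\delta_{l-1}/\delta_l$ to each of their diagonal entries, and this number is within $1/\delta_l$ of $\sqrt3-1$.

The matrix $S^\circ=(\Sigma^{-1}-\frac12MH)^{-1}$ is lower triangular with diagonal $\Sigma$, and $S^\circ=O(1)$. For $i>j$, approximate $S_{ij}^\circ\epsilon^{i-j}$ greedily. While the remainder exceeds $\eta$ in magnitude, subtract the term $(-1)^l/\delta_l$ of largest magnitude that has the sign of the remainder and does not exceed it in magnitude. Each subtraction removes at least $1/16$ of the remainder. Since $(15/16)^{11}<1/2$, at most $D$ terms are needed. Complete the list to exactly $D$ terms with $l=mB$, and use the corresponding paths.

Every path has $l\le mB+4$ and $1/\delta_l=O(\epsilon)$. We obtain $S_{ii}=\Sigma_{ii}+O(\epsilon)$, and $S_{ij}=S_{ji}=S_{ij}^\circ\epsilon^{i-j}+O(\eta)$ for $i>j$. Hence $\Delta^{-1}S\Delta=S^\circ+O(\epsilon)$. Inverting gives $\Delta^{-1}S^{-1}\Delta=\Sigma^{-1}-\frac12MH+O(\epsilon)$, which is the claim. ■

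**Lemma 4.** Suppose that $0\le\xi_1\le1/25$ and $\xi_i=O(\epsilon)$ for $i\ge2$. Then $\phi(\xi)$ lies in $[-0.29,-0.28]$ at the hubs and is at least $0.03$ elsewhere. The flows that it assigns to the ordinary arcs lie in $[1/(2d),0.8]$.

**Proof.** At the $n$th of the $l$ interior vertices of a path from hub $i$ to hub $j$, the value of $\phi$ is
$$\tfrac16+(-1)^n\frac{\delta_{l-n}}{\delta_l}\big(\phi_i-\tfrac16\big)+(-1)^{l+1-n}\frac{\delta_{n-1}}{\delta_l}\big(\phi_j-\tfrac16\big).$$
Since $\phi=O(1)$, each of the $d-1$ path edges at hub $i$ has flow $\frac13+(\sqrt3-1)(\phi_i-\frac16)+O(\epsilon)$. The equation at the hub, together with (5) if $i=1$, then places $\phi_i$ within an absolute constant times $1/d$ of $-\sqrt3/6=-0.2886\ldots$.

Consequently the interior values differ from $1/6$ by at most $0.46(0.27^n+0.27^{l+1-n})\le0.13$. By (5), $\phi_{1''}\in[0.06,0.15]$, and the two edges of the tail have flows in $[0.28,0.33]$ and $[0.67,0.72]$. The path edges at any hub share a total flow of at least $0.67$, equally up to $O(\epsilon)$. ■

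By (5) and Lemma 4, the affine equation $5\theta=2\phi_{1''}(\theta e_1)$ has a rational solution $\theta\in[0.031,0.033]$. Put $\phi^\dagger=\phi(\theta e_1)$. Let $x^\dagger$ be the feasible flow equal to $\phi_u^\dagger+\phi_v^\dagger$ on the ordinary arcs and on gate loop 1, and zero elsewhere.

We also fix an assignment $x^*$ that uses only ordinary arcs. It pairs each hub with a neighbor on a path, pairs $1'$ with $1''$, and uses the ordinary loops of the remaining vertices.

## 6. *The Run from Zero*

Throughout this section we run (AS) on the machine from $w^0=0$. We take $q_u=d$, except that $q_m=d+1$, because Section 7 attaches one more edge to hub $m$. Set
$$K_1=\eta^{-4},\qquad K_2=\eta^{-10},\qquad K=\eta^{-26},\qquad\beta_m=\alpha\eta^{15}/4.$$
We introduce the costs in three layers.

1. Each padding loop at $u$ costs $4\phi_u^\dagger/K_1$.
2. Gate loop $i\ge2$ costs $c_i=2\theta M_{ii}\epsilon^{i-1}\beta_i\eta^{11}$. Gate loop 1 costs one fifth of this expression.
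3. Each ordinary arc not used by $x^*$ costs $\eta^{65}$.

The first layer brings the gates to their initial values, the second drives the circuit, and the third makes $x^*$ the unique optimum. Whichever layers are present, $(x^*,0)$ is a fixed point. So Lemma 1 gives, for $k\ge1$,

$$w^k=O(1),\qquad w^k-w^{k-1}=O(k^{-1/2}),\qquad r^k=O(k^{-1/2}). \tag{6}$$

Define $\phi^k=\frac12\sum_{j<k}\hat\pi^j$. An arc $(u,v)$ of cost $c_{uv}$ that has not been clipped through step $k$ has flow $\phi_u^k+\phi_v^k-kc_{uv}/2$.

**Lemma 5.** With only the first layer of costs, all ordinary flows lie in $[1/(3d),0.9]$ for $k\ge1$, and $w^k=(x^\dagger,0)+O(\eta)$ for $k\ge K_1$.

**Proof.** Let $\bar x$ be the flow equal to $1/d$ on every arc. For zero costs, $\bar w=(\bar x,0)$ is a fixed point, and $x^1$ differs from $\bar x$ only on the arcs at hub $m$. In that case (1) gives $|w^1-\bar w|^2=2\|x^1-\bar x\|^2\le(d+1)/d^4$, and Lemma 1(a) gives $|w^2-w^1|\le|w^1-\bar w|$. The costs change these two distances by $O(1/K_1)$. By Lemma 1(b) and (1),

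$$\|r^k\|\le2/d,\qquad\|x^{k+1}-x^k\|\le2d^{-3/2}\qquad(k\ge1). \tag{7}$$

We claim that only loops at hubs are clipped up to step $k_1=(1-\eta)K_1$. This is true at step 1. Assume it up to some step not exceeding $k_1$. The estimates below concern $k\geq1$ up to that step.

Define $L_1$ like $L$, but using all arcs other than the loops at hubs. If $L_1\phi=f$, then $|\phi_u|\le(\|f\|_\infty+2\|\phi\|_\infty)/(2d-2)$ at each non-hub. At a hub, $|\phi_i|$ exceeds this bound by at most $\|f\|_\infty/(d-1)$. Hence $\|L_1^{-1}\|_\infty\le2/d$.

Let $s=k/K_1$, let $\chi$ be the indicator vector of the hubs $2,\dots,m$, and let $y^k$ be the vertex vector of flows on their loops. Summing the flows at each vertex gives

$$\phi^k=s\phi^\dagger+\frac{1-s}{2d}\mathbf 1+L_1^{-1}\Big(\frac{1-s}{d}\chi-y^k-r^k\Big). \tag{8}$$

At a hub, $2\phi_i^k$ is therefore an affine function of $k$ with slope at most $-1/(2K_1)$, plus an error of at most $\frac4d(\|y^k\|_\infty+\|r^k\|_\infty)$. The loop follows the increments of $2\phi_i^k$ except when clipped. So for $1\le j\le k$,

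$$y_i^k\le\Big(y_i^j-\frac{k-j}{2K_1}\Big)_++\frac8d\max_{j\le l\le k}\big(\|y^l\|_\infty+\|r^l\|_\infty\big). \tag{9}$$

Taking $j=1$ and using (7) shows that $\|y^k\|_\infty\le2/d$. The first term in (9) thus vanishes once $k-j\ge4K_1/d$. After step $K_1/4$, each interval of this length improves a bound $Z$ on all later $\|y^k\|_\infty$ to $Z/2+O(\eta^2)$, by (6). At least $d/17\ge2mB$ such intervals fit before step $K_1/2$. Hence $y^k=O(\eta^2)$ for $k\ge K_1/2$.

The last term of (8) is therefore at most $10/d^2$ in each component, and at most $2(1-s)/d^2+O(\eta^2)$ if $s\ge1/2$. Without this term, the arcs in $L_1$ would have the flows $sx^\dagger+(1-s)\bar x$. So their distance from the bounds is at least $1/(3d)$ if $s\le1/2$, and at least $\eta/(2d)$ if $1/2\le s\le1-\eta$. By (7) and (6) respectively, the next step is shorter than this distance. This proves the claim, and the bounds on ordinary flows up to step $k_1$.

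At steps $k_1-1$ and $k_1$, (8) gives $\phi^k=\phi^\dagger+O(\eta)$. Thus $w^{k_1}=(x^\dagger,0)+O(\eta)$. Since $(x^\dagger,0)$ is a fixed point, Lemma 1(a) completes the proof. ■

Now add the second layer. Let $\xi^k$ describe the flows on the gate loops, and put $\zeta^k=\theta^{-1}\Delta^{-1}\xi^k$ and $t_k=(k-K_2)\eta^{11}$.

**Lemma 6.** With the first two layers of costs, no ordinary arc is clipped up to step $2K$, and $\zeta^k=z(t_k)+O(\epsilon)$ for $K_2\le k\le2K$. For $K/4\le k\le2K$, only the ordinary arcs and gate loop $m$ can carry flow.

**Proof.** By Lemma 1(c), the second layer changes the run by $O(\eta)$ up to step $K_2$. So no ordinary arc has been clipped by then, and $\zeta^{K_2}=e_1+O(\epsilon)$.

Assume that, through some step $k\ge K_2$, no ordinary arc has been clipped, and that no gate loop has reached its upper bound since step $K_2$. The changes in the ordinary flows at step $k$, summed at each vertex, equal $\frac12L\hat\pi^{k-1}$. Hence $\hat\pi^{k-1}=O(k^{-1/2})$ by (6). A loop at $u$ with cost $c$ and positive flow at step $k$ has just decreased by at least $c/2-\hat\pi_u^{k-1}$. Therefore

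$$\text{every loop with positive flow at step }k\text{ has cost }O(k^{-1/2}). \tag{10}$$

The padding loops cost $\gtrsim\eta^4$, so they are empty from step $K_2$ on. It follows that $\phi^k=\phi(\xi^k)+O(\eta^5)$.

Sum the updates of each gate loop from step $K_2$. For $i\ge2$, the change in $\xi_i$ consists of the change in $2\phi_i$, the cost term, and the total added by clipping. For $i=1$, substitute (5) and multiply by five, which gives the same form for $45\xi_1$. We obtain
$$(\Lambda+2S^{-1})(\xi^k-\xi^{K_2})=-\theta M\Delta\beta t_k+Y^k+O(\eta^5).$$
Here $Y_i^k$ starts at zero, is nondecreasing, and increases only at steps with $\xi_i^k=0$. These conditions characterize reflection. By Lemma 3,

$$\zeta=\Gamma\big[\zeta^{K_2}+\tilde H(\zeta-\zeta^{K_2})-\beta t_k+O(\eta^4)\big]. \tag{11}$$

The argument in (4) has Lipschitz constant $O(1)$. Restricting its running maximum to the times $t_k$ therefore causes an error of only $O(\eta^{11})$. Let $E$ be the largest value of $\|\zeta^j-z(t_j)\|_\infty$ for $K_2\le j\le k$. Since $\|\tilde H\|_\infty\le1/4$ and $0\le z\le\mathbf 1$, comparison of (4) and (11) gives $E\le2(E/4+O(\epsilon))$. Thus $E=O(\epsilon)$.

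Lemma 4 now applies to $\xi^k$. By (6), the next step cannot bring an ordinary arc to a bound, or a gate loop to its upper bound. This completes the induction. The last assertion follows from (10), because gate loops $1,\dots,m-1$ cost $\gtrsim\eta^{12}$ and $K^{-1/2}=\eta^{13}$. ■

At step $K$, the last gate loop is still draining if $\Phi$ is true, and has drained if $\Phi$ is false. We next read this difference from a single price. Put
$$\bar\pi=\frac{c_m}{1+2(S^{-1})_{mm}}\,L^{-1}e_m,\qquad\gamma=\tfrac12\bar\pi_m .$$
Since $(L^{-1})_{mm}=(S^{-1})_{mm}=\Sigma_{mm}^{-1}+O(\epsilon)$, the number $\gamma$ is positive and $\eta^{27}\lesssim\gamma\lesssim\eta^{26}$.

**Lemma 7.** With all three layers of costs, the run terminates, and $\hat\pi_m^k=O\big((k+1)^{-1/2}+\eta^4\big)$ for all $k$. For $k=K$ and $k=K+1$,
$$\hat\pi_m^k=\begin{cases}2\gamma+O(\eta^{39})&\text{if }\Phi\text{ is true},\\ O(\eta^{39})&\text{if }\Phi\text{ is false}.\end{cases}$$

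**Proof.** The only assignment of cost zero is $x^*$, so Theorem 1 gives termination. For $k\geq 1$, (2) and (6) give
$$\tfrac1d\|\nu^k\|_1\le\langle\nu^k,x^k-\bar x\rangle=\langle G(x^{k-1}-x^k)-c,\,x^k-\bar x\rangle-\langle\pi^k,r^k\rangle\lesssim k^{-1/2}+\eta^4 .$$
The component of (2) at gate loop $m$ then bounds $\pi_m^k$, and hence $\hat\pi_m^k$.

For the last assertion we may omit the third layer, whose effect is $O(K\eta^{65})=O(\eta^{39})$ by Lemma 1(c). Consider the steps from $K/4$ to $2K$. By Lemma 6, we may regard the ordinary arcs as unconstrained, and all other arcs except gate loop $m$ as fixed at zero. We define a *reduced run* in each case.

If $\Phi$ is true, then $\zeta_m^k\ge\alpha/2-O(\epsilon)$, so gate loop $m$ may be regarded as unconstrained too. Let $\bar v$ equal $\frac12(A^{\mathsf T}\bar\pi-c)$ on the unconstrained arcs and zero elsewhere. The choice of $\bar\pi$ gives $A\bar v=0$. The reduced run is $(x^k-k\bar v,\pi^k-\bar\pi)$, which is a run for zero costs. In this case we call every step *good*.

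If $\Phi$ is false, the reduced run is the run itself, and a step is *good* if gate loop $m$ is empty. Every interval of $K/8$ steps contains a good step. Otherwise (11) would make $\zeta_m$ fall by $\alpha/32-O(\epsilon)$ over that interval, although $\zeta=O(\epsilon)$ throughout.

In either case, suppose that the steps of the reduced run have length $O(V)$ from some time on. Then its residuals are $O(V)$. So are its prices, because the ordinary arcs are unclipped and $L^{-1}=O(1)$. At a good step $k$, add to the ordinary arcs the flows given by $L^{-1}r^k$, and set the prices to zero. The result is a fixed point at distance $O(V)$. By Lemma 1(b), all steps after a further $K/8$ iterations have length $O(VK^{-1/2})$.

Initially we may take $V=K^{-1/2}$, by (6). Two applications of this argument give $V=K^{-3/2}=\eta^{39}$ before step $K$. The prices and residuals of the reduced run are then $O(\eta^{39})$, as required. ■

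## 7. *Hardness of Finite Termination*

Choose a prime $p$ with $d+1<p\le2d+2$, and put $n=p-2$ and $\iota=1/(np)$. Add to the machine a vertex $g$ with $n$ loops, a vertex $h$ with one loop, an edge $gh$, and an edge from hub $m$ to $g$. The degrees of $m$, $g$, and $h$ are now $d+1$, $p$, and 2. We take every $q_u$ equal to the degree of $u$.

The new loops cost zero, and the new edges cost
$$c_{gh}=\tfrac12-3\iota,\qquad c_{mg}=\tfrac1{2n}+\gamma+p^{-\sigma}.$$
To specify $\sigma$, let $|\cdot|_p$ be the $p$-adic absolute value on the rationals, so that $|p^{-\sigma}|_p=p^\sigma$. Recall that $|a+b|_p\le\max\{|a|_p,|b|_p\}$, with equality if $|a|_p\ne|b|_p$. Choose a polynomially bounded integer $\sigma\ge2$ such that $p^{-\sigma}\le\gamma/2$, and such that $\gamma$ and all costs other than $c_{mg}$ have $p$-adic absolute value less than $p^\sigma$.

For the moment, start with all flows and prices zero, except for
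$$\pi_g^0=\frac1{2n}-\frac{K+1}p,\qquad\pi_h^0=-\frac14-\frac{K+1}2 .$$

**Lemma 8.** If $\Phi$ is false, this run terminates. If $\Phi$ is true, then $r_g^k\ne0$ for every $k$.

**Proof.** First hold the edge $mg$ at zero, and call the result the *decoupled run*. The machine behaves as in Lemma 7. The following table gives the rest of the run. It is checked directly from (AS), using $\hat\pi_u^k=\hat\pi_u^{k-1}+(2r_u^k-r_u^{k-1})/q_u$.

| $k$ | $\le K$ | $K+1$ | $K+2$ | $K+3$ | $\ge K+4$ |
|---|---|---|---|---|---|
| each loop at $g$ | $0$ | $\frac1{2n}$ | $\frac1n$ | $\frac1n+\iota$ | $\frac1n$ |
| edge $gh$ | $0$ | $0$ | $0$ | $2\iota$ | $0$ |
| loop at $h$ | $0$ | $0$ | $\frac14$ | $\frac34$ | $1$ |
| $\hat\pi_g^k$ | $\frac1{2n}-\frac{K-k}p$ | $\frac1{2n}$ | $\iota$ | $-\iota$ | $0$ |
| $\hat\pi_h^k$ | $-\frac14-\frac{K-k}2$ | $\frac14$ | $\frac12$ | $\frac38-2\iota$ | $\frac14-\iota$ |

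The decoupled run therefore terminates.

The edge $mg$ stays empty of its own accord whenever $\hat\pi_m^k+\hat\pi_g^k\le c_{mg}$. For $k\notin\{K,K+1\}$, the gap $\frac1{2n}-\hat\pi_g^k$ is at least $1/(2p)$. For $k\le K/2$, it is at least $K/(2p)$. By Lemma 7, the inequality holds in the decoupled run at all $k\notin\{K,K+1\}$.

If $\Phi$ is false, it also holds at $K$ and $K+1$. The actual run then equals the decoupled run, and terminates.

Suppose that $\Phi$ is true. The two runs agree through step $K$, and

$$x_{mg}^{K+1}=\tfrac12\big(\hat\pi_m^K-\gamma-p^{-\sigma}\big)\in(0,1). \tag{12}$$

From step $K$ to step $K+2$, the decoupled run is a run for the problem with $c_{mg}$ increased by $2\gamma$. Afterwards it is a run for the actual problem. By Lemma 1(c) and (a), the two runs remain within $O(\gamma)$ forever. In particular, the loops at $g$ are never clipped after step $K$.

Through step $K$, all flows and prices have $p$-adic absolute value less than $p^\sigma$. For $g$ and $h$ this follows from the table, and the machine divides only by 2, $d$, and $d+1$. At step $K+1$, the flow (12) has absolute value $p^\sigma$, and all other flows have smaller absolute value.

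Put $R_k=p^{\sigma+k-K-1}$. We claim that for all $k\ge K+1$,

$$|r_g^k|_p=R_k,\quad\text{and every entry of }x^k\text{ and }\pi^{k-1}\text{ has absolute value at most }R_k. \tag{13}$$

We have just shown this for $k=K+1$. Assume it for $k$. From $\hat\pi_u^k=\pi_u^{k-1}+2r_u^k/q_u$ we get $|\hat\pi_g^k|_p=pR_k$, and $|\hat\pi_u^k|_p\le R_k$ for $u\ne g$. The entries of $x^{k+1}$ and $\pi^k$ therefore have absolute value at most $pR_k$.

Let $j\in\{0,1,2\}$ be the number of edges at $g$ that are not clipped at step $k+1$. A clipped flow is 0 or 1, so
$$r_g^{k+1}=-\tfrac12(2n+j)\,\hat\pi_g^k+(\text{a term of absolute value at most }R_k).$$
As $2n+j\equiv j-4\not\equiv0\pmod p$, it follows that $|r_g^{k+1}|_p=pR_k$. This proves (13). Since also $r_g^k=1$ for $k\le K$, the residual at $g$ never vanishes. ■

**Theorem 2.** The following problem is PSPACE-hard under polynomial-time many-one reductions. Given an instance of (AP) with no parallel arcs and with rational costs written in binary, decide whether (AS), with $q_i=d(i)$, $x^0=0$, and $\pi^0=0$, terminates in exact arithmetic. It is also PSPACE-hard to decide whether any $x^k$ in this run is feasible.

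**Proof.** The graph above has polynomial size. Its costs and initial prices can be computed in polynomial time, since $\theta$, $\phi^\dagger$, and $\gamma$ come from rational linear systems of polynomial size.

Replace $c$ by $c-A^{\mathsf T}\pi^0$ and start from zero prices. By (AS), this subtracts $\pi^0$ from every price vector and leaves the flows unchanged.

To remove parallel arcs, replace each node $u$ by copies $(u,a)$, where $a\in\mathbb Z/p\mathbb Z$. Replace the $j$th arc from $u$ to $v$ by the $p$ arcs from $(u,a)$ to $(v,a+j)$, each with the same cost. All multiplicities are less than $p$, so the new graph has no parallel arcs. Degrees are preserved, and by induction on $k$, every copy has the same flow or price as its original.

By Lemma 8, the resulting run terminates if $\Phi$ is false, and has no feasible iterate if $\Phi$ is true. PSPACE is closed under complementation, so both assertions follow. ■

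Two variants follow from the same construction. Multiplying the costs and $\lambda$ by a common denominator gives hardness for integer costs, with $\lambda$ part of the input. Hardness also holds for the choice $\lambda=0.1\|c\|_\infty$ recommended by Eckstein and Bertsekas, provided the initial prices are part of the input. To see this, omit the shift of the costs, which then lie in $[0,1]$, and add an isolated arc of cost 10.

We have not settled the case in which the recommended $\lambda$ and the zero starting point are imposed together, nor whether the problem of Theorem 2 belongs to PSPACE. The construction needs exact arithmetic and costs of exponentially different magnitudes, so it does not address small integer costs or termination within a fixed tolerance.

## References

ADLER, I., PAPADIMITRIOU, C., RUBINSTEIN, A. (2014), "On Simplex Pivoting Rules and Complexity Theory". arXiv:1404.3320.

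BAUSCHKE, H. H., DAO, M. N., NOLL, D., PHAN, H. M. (2015), "On Slater's Condition and Finite Convergence of the Douglas-Rachford Algorithm". arXiv:1504.06969.

CHATZIAFRATIS, V., ROUGHGARDEN, T., WANG, J. R. (2019), "On the Computational Power of Online Gradient Descent". *Proceedings of the 32nd Conference on Learning Theory*.

DISSER, Y., SKUTELLA, M. (2013), "The Simplex Algorithm is NP-mighty". arXiv:1311.5935.

ECKSTEIN, J., BERTSEKAS, D. P. (1990), *An Alternating Direction Method for Linear Programming*. Report LIDS-P-1967, Laboratory for Information and Decision Systems, MIT.

FEARNLEY, J., SAVANI, R. (2015), "The Complexity of the Simplex Method". *Proceedings of the 47th ACM Symposium on Theory of Computing*.

GAMARNIK, D., KATZ, D. (2010), "Stability of Skorokhod Problem is Undecidable". arXiv:1007.1694.

GOLDMAN, A. J., TUCKER, A. W. (1956), "Theory of Linear Programming". In H. W. KUHN, A. W. TUCKER, editors, *Linear Inequalities and Related Systems* (Princeton: Princeton University Press).

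HARRISON, J. M., REIMAN, M. I. (1981), "Reflected Brownian Motion on an Orthant". *Annals of Probability* **9**(2):302-308.

LIANG, J., FADILI, J., PEYRÉ, G. (2016), "Local Convergence Properties of Douglas-Rachford and ADMM". arXiv:1606.02116.

LIU, T., LU, H., GE, D. (2026), "On Finite Identification in PDHG for Linear Programming". arXiv:2612.41255.

POCK, T., CHAMBOLLE, A. (2011), "Diagonal Preconditioning for First Order Primal-Dual Algorithms in Convex Optimization". *Proceedings of the IEEE International Conference on Computer Vision*.

ROCKAFELLAR, R. T. (1970), *Convex Analysis* (Princeton: Princeton University Press).

SPINGARN, J. E. (1985), "A Primal-Dual Projection Method for Solving Systems of Linear Inequalities". *Linear Algebra and Its Applications* **65**:45-62.

STOCKMEYER, L. J., MEYER, A. R. (1973), "Word Problems Requiring Exponential Time". *Proceedings of the 5th ACM Symposium on Theory of Computing*.
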